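# GENERIC CONSTRAINT QUALIFICATIONS IN MULTIOBJECTIVE FRACTIONAL DUALITY

Claude

*Autonomous unpublished manuscript*

Egudo's strong duality theorems require an efficient solution to satisfy a constraint qualification for at least one of $p$ scalar subproblems. We ask when this holds at every efficient solution, for almost every affine perturbation of the numerators and constraints. The programs have $n$ variables, $m$ convex constraints, convex numerators and positive concave denominators, all differentiable. For $p\le3$ it always holds, with Abadie's qualification. For $p\ge4$, $n\ge3$ and locally Lipschitz gradients, it holds for all programs if and only if $n-m>\max\{2,\,3(p-3)/2\}$. For $\alpha$-Hölder gradients we find the corresponding threshold, leaving undecided the case of equality when $\alpha<1$.

## 1 INTRODUCTION AND PRELIMINARIES

We study the program

$$(FP):\qquad \text{Minimise }\left(\frac{f_1(x)}{g_1(x)},\dots,\frac{f_p(x)}{g_p(x)}\right)\quad\text{subject to}\quad h_j(x)\le0,\quad j=p+1,\dots,p+m.$$

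Here $x$ ranges over an open convex set $\Omega\subset\mathbb R^n$. Throughout, $f_i$, $-g_i$ and $h_j$ are convex and differentiable on $\Omega$, hence continuously differentiable, and $g_i>0$. Put $P=\{1,\dots,p\}$ and $\lambda_i=f_i/g_i$. For $0<\alpha\le1$, the program is *of class* $C^{1,\alpha}$ if the gradients of the data are locally $\alpha$-Hölder.

A feasible point $x^0$ is *efficient* if no feasible point lowers one ratio without raising another. Equivalently [3, 4], for each $k\in P$ it solves

$$(FP_k):\qquad\text{Minimise }\lambda_k(x)\quad\text{subject to}\quad\lambda_i(x)\le\lambda_i(x^0)\ \ (i\ne k),\qquad h(x)\le0 .$$

Let $J$ be the set of indices $j$ with $h_j(x^0)=0$, and write

$$v_i=\nabla f_i-\lambda_i\nabla g_i\quad(i\in P),\qquad v_j=\nabla h_j\quad(j>p).$$

Up to positive factors, the active gradients of $(FP_k)$ at $x^0$ are the vectors $v_i(x^0)$ with $i\in I_k=(P\cup J)\setminus\{k\}$. Let $L_k=\{\xi: v_i\cdot\xi\le0,\ i\in I_k\}$, and let $T_k$ be the tangent cone at $x^0$ to the feasible set of $(FP_k)$. We use four standard qualifications, each of which implies the next (see [2]):

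- LICQ (linear independence): the $v_i$, $i\in I_k$, are independent;
- MFCQ (Mangasarian–Fromovitz): some $\xi$ has $v_i\cdot\xi<0$ for all $i\in I_k$;
- ACQ (Abadie): $T_k=L_k$;
- GCQ (Guignard): $T_k$ and $L_k$ have the same polar cone.

None of them is affected by clearing the denominators in the constraints of $(FP_k)$.

**Definition 1.** Let CQ be one of these qualifications. The program (FP) is *CQ-regular* if every efficient solution satisfies CQ for $(FP_k)$ for at least one $k$. The index $k$ may depend on the solution.

**Definition 2.** A *perturbation* of (FP) is obtained by adding an affine function to each $f_i$ and each $h_j$. The words "small" and "almost every" refer to the vector of coefficients in $\mathbb R^{(n+1)(p+m)}$.

Regularity says that the qualification hypothesis in the strong duality theorems of Egudo [4, Theorems 2 and 6] is met on the whole efficient set. We ask whether it can always be obtained by perturbing the program. Egudo also takes the numerators to be non-negative. Our positive results do not need this, and our examples satisfy it on the feasible set.

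For a single sufficiently smooth scalar program, Spingarn and Rockafellar [10] showed that LICQ holds for almost every right-hand side. This does not answer the question, since the bounds in $(FP_k)$ run through a continuum as $x^0$ varies. Hamada, Hayano, Ichiki, Kabata and Teramoto [6] considered smooth, strongly convex, unconstrained problems. They showed that a generic linear perturbation has Jacobian of corank one on the efficient set if $n>2p-4$, and Hamada and Ichiki [8] obtained this for $C^2$ objectives. In our terms these results give LICQ-regularity. More recently Hamada, Hayano and Teramoto [7] determined which of the four qualifications hold for the constraint germs that occur in generic smooth four-parameter families. These works rest on smooth transversality. We know of no earlier threshold for the three weaker kinds of regularity, or for Hölder gradients.

Put

$$\kappa=\frac{1+\alpha}{2\alpha},\qquad d_\alpha(p)=\begin{cases}\tfrac12(p-3)(\kappa+2),&p\text{ odd},\\[2pt] \tfrac12\max\{(p-3)(\kappa+2),\ (p-2)(\kappa+1)\},&p\text{ even}.\end{cases}$$

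We prove the following.

- If $p\le3$, almost every perturbation of any program is ACQ-regular (Theorem 1).
- If $p\ge4$ and $n-m>d_\alpha(p)$, almost every perturbation of any $C^{1,\alpha}$ program is MFCQ-regular (Theorem 2).
- If $p\ge4$, $n\ge3$ and $n-m<d_\alpha(p)$, there is a $C^{1,\alpha}$ program none of whose small perturbations is even GCQ-regular. For $\alpha=1$ this includes the case of equality (Theorem 3).

The same theorems show that, for $p\ge3$, the threshold for LICQ is $(p-2)(\kappa+1)$. At $\alpha=1$ this is the bound of [6, 8].

For example, with four ratios, three variables and no constraints, the critical Hölder exponent for MFCQ, ACQ and GCQ is $1/3$. A dimension count that ignores convexity would require $\alpha>3/4$. Convexity enters through a covering lemma that controls all the gradients at once.

We shall need the following lemma. At an efficient solution $x^0$ let

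$$\mathcal C=\Big\{\mu\in\mathbb R_+^{P\cup J}:\ \sum\mu_iv_i=0\Big\},$$

and call the dimension of the space of all linear relations among the $v_i$, $i\in P\cup J$, the *nullity*. By Gordan's theorem $\mathcal C\ne\{0\}$, and MFCQ holds for $(FP_k)$ exactly when $\mu_k>0$ for every non-zero $\mu\in\mathcal C$.

**LEMMA 1.** *Let $x^0$ be efficient, and let the $v_j$, $j\in J$, be independent.*

*(a) If the nullity is at most one, then LICQ holds for some $k$.*

*(b) If the nullity is at most two and MFCQ fails for every $k$, then there are $\mu^1,\mu^2\in\mathcal C$ whose supports meet $P$ in disjoint non-empty sets $P_1,P_2$.*

*(c) If $\mu\in\mathcal C$, $\mu_k=0$, and the $v_i$ with $\mu_i>0$ span $\mathbb R^n$, then ACQ holds for $(FP_k)$.*

**PROOF:** Every non-zero relation involves some $k\in P$. In (a), deleting such a $v_k$ leaves an independent family.

In (b), $\mathcal C$ is a closed pointed cone of dimension at most two, so it is generated by two non-zero vectors $\mu^1,\mu^2$, possibly equal. If both were positive at some $k\in P$, then MFCQ would hold for $(FP_k)$.

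In (c), every $\xi\in L_k$ is orthogonal to the $v_i$ with $\mu_i>0$. Hence $L_k=\{0\}=T_k$. ■

## 2 GENERIC REGULARITY

This section contains the positive results. Lemma 2 adapts the packing argument with Macbeath regions used by Ewald, Larman and Rogers [5]. We apply it to the sum of the data and then recover control of each summand. The closed unit ball is denoted by $\mathbb B$.

**LEMMA 2.** *Let $Q\subset\Omega$ be a closed ball, and let $\Psi$ be a finite family of differentiable convex functions on $\Omega$. There are a constant $C$ and a function $\delta=\delta(\varepsilon)$, tending to zero with $\varepsilon$, with the following property. For every small $\varepsilon>0$ there are finitely many points $x_l\in Q$ and convex bodies $K_l=-K_l$ such that*

$$\varepsilon\mathbb B\subset K_l\subset\delta\mathbb B,\qquad\sum_l\operatorname{vol}K_l\le C,\tag{1}$$

*and for every $x'\in Q$ there is an $l$ with*

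$$|x'-x_l|\le\varepsilon,\qquad\nabla\psi(x')-\nabla\psi(x_l)\in4K_l\quad\text{for all }\psi\in\Psi.\tag{2}$$

*If the gradients are locally $\alpha$-Hölder, we may take $\delta=C\varepsilon^{1/\kappa}$.*

**PROOF:** Let $U\subset\Omega$ be a closed ball containing $Q$ in its interior. Put

$$\Phi=\tfrac12|x|^2+\sum_{\psi\in\Psi}\psi,\qquad B_\psi(\xi,x)=\psi(\xi)-\psi(x)-\nabla\psi(x)\cdot(\xi-x),$$

and write $B=B_\Phi$. Then $0\le B_\psi\le B$ and $B(\xi,x)\ge\frac12|\xi-x|^2$. For $\psi\in\Psi$, and also for $\psi=\Phi$, we have the identity

$$(\nabla\psi(x)-\nabla\psi(x'))\cdot(\xi-x)=B_\psi(\xi,x')-B_\psi(\xi,x)-B_\psi(x,x').\tag{3}$$

For $x\in Q$ define

$$K(x)=\{w:\ |w\cdot(\xi-x)|\le B(\xi,x)+\varepsilon^2\ \text{ for all }\xi\in U\}.$$

This set is closed, convex and symmetric, and it contains $\varepsilon\mathbb B$. Let $\omega$ be the modulus of continuity of $\nabla\Phi$ on $U$. For non-zero $w\in K(x)$ and small $s>0$, the choice $\xi=x+sw/|w|$ gives $|w|\le\omega(s)+\varepsilon^2/s$. Take $s=\varepsilon$ in general, and $s=\varepsilon^{2/(1+\alpha)}$ in the Hölder case. This gives $K(x)\subset\delta\mathbb B$ with $\delta$ as stated.

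Choose a maximal family of points $x_l\in Q$ for which the sets $\nabla\Phi(x_l)+\frac13K(x_l)$ are disjoint, and put $K_l=K(x_l)$. These disjoint sets lie in a fixed bounded region, so the family is finite and (1) holds.

Let $x'\in Q$. By maximality there are $x=x_l$, $w\in K(x)$ and $w'\in K(x')$ with

$$\nabla\Phi(x)-\nabla\Phi(x')=\tfrac13(w'-w).$$

Put $\beta=B(x,x')+B(x',x)$. Taking the scalar product with $x-x'$ gives $\beta\le\frac13(\beta+2\varepsilon^2)$. Hence $|x-x'|^2\le\beta\le\varepsilon^2$.

Next let $\xi\in U$ and write $w'\cdot(\xi-x)=w'\cdot(\xi-x')-w'\cdot(x-x')$. Identity (3) for $\Phi$ yields

$$B(\xi,x')\le B(\xi,x)+\varepsilon^2+\tfrac13\big(B(\xi,x')+B(\xi,x)+4\varepsilon^2\big),$$

so $B(\xi,x')\le2B(\xi,x)+\frac72\varepsilon^2$. Therefore, for each $\psi\in\Psi$, the right side of (3) has absolute value at most $4(B(\xi,x)+\varepsilon^2)$. This proves (2). ■

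**LEMMA 3.** *Let $J$ be a set of constraint indices. Let $i_1,\dots,i_r$ be distinct elements of $\{1,\dots,p+m\}$, and let $S_1,\dots,S_r$ be sets of indices containing none of them. Put*

$$s=|S_1|-|J|,\qquad e=\sum_{t=2}^r(n-|S_t|).$$

*Assume one of the following:*

*(a) $r=1$ and $s<0$;*

*(b) $s=0$ and $e>0$;*

*(c) the program is of class $C^{1,\alpha}$ and $e>\kappa s$.*

*Then for almost every perturbation there is no $x\in\Omega$ at which the perturbed data satisfy*

$$h_j(x)=0\quad(j\in J),\qquad v_{i_t}(x)\in\operatorname{span}\{v_i(x):i\in S_t\}\quad(t=1,\dots,r).\tag{4}$$

**PROOF:** By taking countable unions, we may confine $x$ to a closed ball $Q$, and bound both the perturbation and the coefficients of the linear combinations in (4) by a number $R$. Apply Lemma 2 to the unperturbed functions $f_i,-g_i,h_j$. Differences of gradients are unchanged by perturbation, so (2) holds for the perturbed data as well. From now on the data are the perturbed ones, and $C$ denotes constants independent of $\varepsilon$, $l$ and the perturbation.

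Suppose that (4) holds at $x$, and take $l$ as in (2). For $i\in P$,

$$v_i(x)-v_i(x_l)=[\nabla f_i(x)-\nabla f_i(x_l)]-\lambda_i(x)[\nabla g_i(x)-\nabla g_i(x_l)]-[\lambda_i(x)-\lambda_i(x_l)]\nabla g_i(x_l).$$

The ratios are uniformly bounded and Lipschitz on $Q$, and $\varepsilon\mathbb B\subset K_l$. So this difference lies in $CK_l$. The same is true for constraint indices. Consequently

$$|h_j(x_l)|\le C\varepsilon\quad(j\in J),\qquad v_{i_t}(x_l)\in Z_t+CK_l\quad(t=1,\dots,r),\tag{5}$$

where $Z_t=\{\sum_{i\in S_t}c_iv_i(x_l):|c_i|\le R\}$.

For fixed $l$, use the numbers $f_i(x_l),h_j(x_l)$ and the vectors $v_1(x_l),\dots,v_{p+m}(x_l)$ as coordinates on the space of perturbations. This change of coordinates is composed of shears and translations, so it preserves measure. The new coordinates are bounded by $C$.

Fix all coordinates except the vectors $v_{i_t}(x_l)$. This fixes the sets $Z_t$. For $0<\eta<1$, the set $Z_t$ is covered by $C\eta^{-|S_t|}$ balls of radius $\eta$. Taking $\eta=\varepsilon$ for $t=1$ and $\eta=\delta$ for $t\ge2$, we obtain from (1)

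$$\operatorname{vol}(Z_1+CK_l)\le C\varepsilon^{-|S_1|}\operatorname{vol}K_l,\qquad\operatorname{vol}(Z_t+CK_l)\le C\delta^{\,n-|S_t|}.$$

By Fubini's theorem, the perturbations satisfying (5) have measure at most $C\varepsilon^{-s}\delta^e\operatorname{vol}K_l$. Summing over $l$ bounds the outer measure of the exceptional set by $C\varepsilon^{-s}\delta^e$. Under each hypothesis this tends to zero with $\varepsilon$. ■

There are finitely many choices of indices in Lemma 3, so almost every perturbation satisfies all of its conclusions at once. Call such a perturbation *generic*. Case (a) with $i_1\in J$ and $S_1=J\setminus\{i_1\}$ shows that its active constraint gradients are always independent. Thus Lemma 1 applies at each of its efficient solutions.

**THEOREM 1 (AT MOST THREE RATIOS).** *If $p\le3$, then almost every perturbation of (FP) is ACQ-regular.*

**PROOF:** Let $x^0$ be an efficient solution of a generic perturbation. We may assume that MFCQ fails for every $k$.

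Suppose that $|J|=n$. By Lemma 3(a), any $n$ or fewer of the vectors $v_i$ are independent. Take a non-zero $\mu\in\mathcal C$ with $\mu_1=0$. The vectors in its support are dependent, so there are more than $n$ of them and they span $\mathbb R^n$. Lemma 1(c) applies.

Suppose that $|J|<n$. Lemma 3(b), with $S_1=S_2=J$, shows that at most one $v_i$ with $i\in P$ lies in the span of the $v_j$, $j\in J$. As $p\le3$, the nullity is at most two. Take $\mu^1,\mu^2$ from Lemma 1(b). We may assume that $P_1=\{k\}$, so that $v_k\in\operatorname{span}\{v_j:j\in J\}$.

Choose $i\in P_2$. Then $v_i$ is a combination of the other vectors in the support of $\mu^2$, and $k$ is not in that support. If these vectors did not span $\mathbb R^n$, fewer than $n$ of them would suffice to express $v_i$. This would contradict Lemma 3(b) with $i_1=k$, $S_1=J$ and $i_2=i$. Hence Lemma 1(c) applies to $\mu^2$. ■

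**THEOREM 2 (GENERIC REGULARITY).** *Let (FP) be of class $C^{1,\alpha}$.*

*(a) If $p\ge2$ and $n-m>(p-2)(\kappa+1)$, then almost every perturbation is LICQ-regular.*

*(b) If $p\ge4$ and $n-m>d_\alpha(p)$, then almost every perturbation is MFCQ-regular.*

**PROOF:** Let $x^0$ be an efficient solution of a generic perturbation, and suppose that the nullity is at least $r\ge2$. Extend the $v_j$, $j\in J$, by vectors with indices in $P$ to a basis of $\operatorname{span}\{v_i:i\in P\cup J\}$. At least $r$ indices $i_1,\dots,i_r\in P$ are left out. Thus (4) holds with every $S_t$ equal to $(P\cup J)\setminus\{i_1,\dots,i_r\}$. By Lemma 3(c),

$$(r-1)(n-m-p+r)\le(r-1)(n-|J|-p+r)\le\kappa(p-r).\tag{6}$$

Under hypothesis (a), inequality (6) is false for $r=2$, and Lemma 1(a) gives the result.

Under hypothesis (b), inequality (6) is false for $r=3$, so the nullity is at most two. Suppose that MFCQ fails for every $k$. Take $P_1,P_2$ from Lemma 1(b), with sizes $p_1\le p_2$. Then (4) holds with $r=2$, $i_t\in P_t$ and $S_t=(P_t\cup J)\setminus\{i_t\}$. Lemma 3(c) gives $n-|J|-p_2+1\le\kappa(p_1-1)$. Since $p_1+p_2\le p$,

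$$n-m\le p-2+(\kappa-1)(p_1-1).\tag{7}$$

For even $p$, the right side is at most $\frac12(p-2)(\kappa+1)$. For odd $p\ge5$, it is at most

$$1+\tfrac12(p-3)(\kappa+1)\le\tfrac12(p-3)(\kappa+2).$$

In both cases (7) contradicts $n-m>d_\alpha(p)$. ■

At a feasible point $x^0$, the constraints of the Schaible type dual in [4] say that $(\tau,y)\in\mathcal C$, with $y_j=0$ for $j\notin J$, and $\sum\tau_i=1$. The multipliers of the Weir type dual are obtained by replacing $\tau_i$ with $\tau_ig_i(x^0)$ and normalising again. The bounds on the nullity just proved therefore give the following.

**COROLLARY 1.** *Consider either dual of [4]. Under the hypotheses of Theorem 2(a), for almost every perturbation, each efficient solution $x^0$ extends to exactly one dual feasible triple $(x^0,\tau,y)$. Under those of Theorem 2(b), for almost every perturbation, these triples form for each $x^0$ a point or a compact segment, throughout which some one component $\tau_k$ is positive.*

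## 3 STABLE FAILURE

In this section we show that the thresholds in Theorem 2 cannot be lowered. We use the following extension theorem of Azagra, Le Gruyer and Mudarra [1].

*Let $X\subset\mathbb R^d$, $G:X\to\mathbb R$ and $H:X\to\mathbb R^d$. Suppose that for some $c>0$*

$$G(x')-G(x)-H(x)\cdot(x'-x)\ge c\,|H(x')-H(x)|^{1+1/\alpha}\qquad(x,x'\in X).\tag{8}$$

*Then $G$ extends to a convex function on $\mathbb R^d$ whose gradient is $\alpha$-Hölder and equals $H$ on $X$.*

We shall prescribe gradients on a Cantor set by digit expansions, in the spirit of the examples of Whitney [11] and Kaufman [9]. The additional task here is to keep the functions convex. Points of $\mathbb R^\rho\times\mathbb R^e$ are written $x=(t,z)$.

**LEMMA 4.** *Let $\rho,e\ge1$ and $r\ge2$ be integers with*

$$(r-1)e<\kappa\rho\qquad\text{or}\qquad(r-1)e\le\rho.\tag{9}$$

*There are convex $C^{1,\alpha}$ functions $G_1,\dots,G_r$ on $\mathbb R^{\rho+e}$, linear maps $\Lambda_j:\mathbb R^{\rho+e}\to\mathbb R^\rho$, a closed ball $U$ and $\eta>0$ with the following property. Whenever $Y_1,\dots,Y_r:U\to\mathbb R^e$ have supremum norms and Lipschitz constants at most $\eta$, there is an $x\in U$ with*

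$$\nabla G_j(x)=(\Lambda_jx,\ Y_j(x)),\qquad j=1,\dots,r.$$

*If $(r-1)e\le\rho$, the $G_j$ may be taken quadratic.*

**PROOF:** Suppose first that $(r-1)e\le\rho$. Put $t^{(1)}=0$, let $t^{(2)},\dots,t^{(r)}$ be disjoint blocks of $e$ coordinates of $t$, and let $G_j=\frac12|z+t^{(j)}|^2$. The map $x\mapsto(\nabla_zG_j(x))_j$ is linear and onto, so it has a linear right inverse $A$. For small $\eta$, the map $x\mapsto A(Y_1(x),\dots,Y_r(x))$ is a contraction of the unit ball into itself. Its fixed point is the required $x$.

Now suppose that $(r-1)e<\kappa\rho$. We use a large integer $L$, depending only on $e$, and then a large integer $b\ge L$. Put

$$\delta=b^{-1},\qquad\varepsilon=b^{-\kappa},\qquad\zeta=b^{-1/\alpha},$$

so that $\zeta\le\varepsilon\le\delta\le\frac12$ and $\delta\zeta=\varepsilon^2$.

*The digits.* A *letter* is an $r$-tuple $(w^1,\dots,w^r)$ of vectors in $\{-b,\dots,b\}^e$. Associate with it the vector $y=L\lfloor w^1/L\rfloor$, rounding each coordinate, and call $(w^1-y,\dots,w^r-y)$ its *class*. There are at most $L^e(6b+1)^{(r-1)e}$ classes, and for large $b$ this is less than $(3\varepsilon)^{-\rho}$. So we can assign to each class a point $u\in[0,1]^\rho$, with different classes at least $3\varepsilon$ apart in the maximum norm.

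For a sequence $\sigma$ of letters, indexed by $\nu\ge0$, put

$$t(\sigma)=\sum\varepsilon^\nu u_\nu,\qquad z(\sigma)=\sum\zeta^\nu y_\nu,\qquad W^j(\sigma)=\sum\delta^\nu w^j_\nu,$$

and $x(\sigma)=(t(\sigma),z(\sigma))$. Let $\sigma_+$ denote $\sigma$ with its first letter removed.

*Convexity.* Fix $j$ and omit it from the notation. Let $V$ be the unique bounded solution of

$$V(\sigma)=w_0\cdot z(\sigma)-\tfrac12|y_0|^2+\varepsilon^2V(\sigma_+),$$

and put

$$E(\sigma',\sigma)=V(\sigma')-V(\sigma)-W(\sigma)\cdot(z(\sigma')-z(\sigma)).$$

With constants $C$ depending only on $e$, we have $|z|,|W|\le Cb$ and $|V|,|E|\le Cb^2$. Substitution gives

$$E(\sigma',\sigma)=(w_0'-w_0)\cdot z(\sigma')-\tfrac12(|y_0'|^2-|y_0|^2)-\delta W(\sigma_+)\cdot(y_0'-y_0)+\varepsilon^2E(\sigma'_+,\sigma_+).\tag{10}$$

If the first letters are different but have the same class, then $w_0'-w_0=y_0'-y_0=:\Delta$ and $|\Delta|\ge L$. By (10),

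$$E(\sigma',\sigma)=\tfrac12|\Delta|^2+\Delta\cdot\big(\zeta z(\sigma'_+)-\delta W(\sigma_+)\big)+\varepsilon^2E(\sigma'_+,\sigma_+)\ge\tfrac12|\Delta|^2-C|\Delta|-C.$$

We choose $L$ so that this is at least $1$.

If the first letters have different classes, then $|t(\sigma')-t(\sigma)|\ge3\varepsilon-\varepsilon/(1-\varepsilon)\ge\varepsilon$. Choose $M$ with $M\varepsilon^2\ge1+\sup|E|$ for every $j$. Then

$$\widetilde E(\sigma',\sigma)=E(\sigma',\sigma)+M|t(\sigma')-t(\sigma)|^2$$

is at least $1$ whenever the first letters differ.

If the first letters agree, (10) gives $\widetilde E(\sigma',\sigma)=\varepsilon^2\widetilde E(\sigma'_+,\sigma_+)$. Hence, if $\sigma$ and $\sigma'$ first differ at position $\nu$,

$$\widetilde E(\sigma',\sigma)\ge\varepsilon^{2\nu}=(\delta^\nu)^{1+1/\alpha}.\tag{11}$$

At $x(\sigma)$ prescribe $G=V+M|t|^2$ and $H=(2Mt,W)$. The left side of (8) is then $\widetilde E(\sigma',\sigma)$. Adding (11) to the same inequality with $\sigma,\sigma'$ interchanged gives $(H'-H)\cdot(x'-x)>0$. So distinct sequences give distinct points, and the prescription is consistent. Also $|H'-H|\le C'\delta^\nu$, with $C'$ independent of the sequences. Thus (8) holds, and the extension theorem provides $G_j$, with $\Lambda_jx=2Mt$.

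*Solving the equations.* Let $U$ be a closed ball containing $0$ and all partial sums of all the series $x(\sigma)$. Write $Y=(Y_1,\dots,Y_r)$. We choose the letters one at a time. Let $x_\nu$ and $\mathbf W_\nu$ be the sums of the first $\nu$ terms of the series for $x$ and for $(W^1,\dots,W^r)$. We maintain

$$\|Y(x_\nu)-\mathbf W_\nu\|_\infty\le b\,\delta^\nu,\tag{12}$$

which holds for $\nu=0$ if $\eta\le1$.

Given (12), choose as the next letter an integer point nearest to $\delta^{-\nu}(Y(x_\nu)-\mathbf W_\nu)$. Then $\|Y(x_\nu)-\mathbf W_{\nu+1}\|_\infty\le\delta^\nu/2$. Moreover $|x_{\nu+1}-x_\nu|\le C''\delta^\nu$ for a fixed $C''$. If $\eta C''\le\frac12$, then (12) follows for $\nu+1$. In the limit, $W^j(\sigma)=Y_j(x(\sigma))$ for every $j$. ■

**LEMMA 5.** *Assume (9). Let $c_1,\dots,c_q\in\mathbb R^\rho$, and for $j=1,\dots,r$ let $S_j\subset\{r+1,\dots,q\}$ be such that the $c_i$, $i\in S_j$, form a basis. Take $G_j$ and $U$ from Lemma 4, put $G_i=0$ for $i>r$, and define*

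$$F_i(x)=c_i\cdot t+\theta G_i(x)+\theta^2|x|^2.$$

*If $\theta>0$ is small and $|a_i|\le\theta^2$ for all $i$, there is an $x\in U$ at which the vectors $v_i=\nabla F_i(x)+a_i$ satisfy*

$$v_i=(c_i,0)+O(\theta)\quad(i\le q),\qquad v_j\in\operatorname{span}\{v_i:i\in S_j\}\quad(j\le r).$$

*The error term is uniform in the $a_i$.*

**PROOF:** Write $a_i=(a_i',a_i'')$, put $\Lambda_i=0$ for $i>r$, and let

$$\tilde c_i(x)=c_i+\theta\Lambda_ix+2\theta^2t+a_i'.$$

As $\theta\to0$, these maps tend to the constants $c_i$ in $C^1(U)$. So for small $\theta$ we have $\tilde c_j=\sum_{i\in S_j}\beta_{ji}\tilde c_i$, with functions $\beta_{ji}$ uniformly bounded in $C^1(U)$. Define $Y_j$ by

$$\theta Y_j(x)+2\theta^2z+a_j''=\sum_{i\in S_j}\beta_{ji}(x)(2\theta^2z+a_i'').$$

Then $Y_j=O(\theta)$ in $C^1(U)$. At the point given by Lemma 4 we have $v_j=\sum_{i\in S_j}\beta_{ji}v_i$, and the estimate for the $v_i$ is immediate. ■

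**THEOREM 3 (STABLE FAILURE).** *Let $0<\alpha\le1$.*

*(a) If $p\ge3$ and $n-m<(p-2)(\kappa+1)$, there is a program of class $C^{1,\alpha}$ none of whose sufficiently small perturbations is LICQ-regular.*

*(b) If $p\ge4$, $n\ge3$ and $n-m<d_\alpha(p)$, there is a program of class $C^{1,\alpha}$ none of whose sufficiently small perturbations is GCQ-regular.*

*When $\alpha=1$, equality is allowed in both bounds on $n-m$, and the data may be taken to be polynomials of degree at most two.*

**PROOF:** We first reduce to unconstrained problems. Let $n-m\le d\le n$, and let $F_1,\dots,F_p$ be strongly convex $C^{1,\alpha}$ functions on $\mathbb R^d$. In the variables $(x,s)\in\mathbb R^d\times\mathbb R^{n-d}$ take

$$f_i=F_i(x)+\sum_l s_l+R,\qquad g_i=1.$$

The constraints are $-s_l\le0$, together with $m-n+d$ copies of $-1\le0$. For large $R$, the numerators are positive on the feasible set, and remain so after small perturbations.

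After such a perturbation, use the negatives of the first $n-d$ constraint functions as new coordinates $s$. Up to constants, the objectives become $F_i(x)+a_i\cdot x+b_i\cdot s$, where the $a_i$ are small and the $b_i$ have positive entries. Put $v_i=\nabla F_i(x^0)+a_i$. The points $x^0$ found below stay in a bounded set, so the remaining constraints are inactive at $(x^0,0)$.

If $\sum\tau_iv_i=0$ with $\tau\ge0$ and $\tau\ne0$, then $(x^0,0)$ is the unique minimiser of $\sum\tau_if_i$ subject to $s\ge0$. Hence it is efficient. If also $\tau_k=0$, it is the only feasible point of $(FP_k)$, so $T_k=\{0\}$, and GCQ fails unless $L_k=\{0\}$. For (b) it therefore suffices to choose $d$ and the $F_i$ so that, for all small $a_i$, some $x^0$ satisfies

$$0\in\operatorname{conv}\{v_i:i\ne k\}\quad\text{and}\quad\{\xi:v_i\cdot\xi\le0,\ i\ne k\}\ne\{0\}\qquad\text{for every }k\in P.\tag{13}$$

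We use three constructions.

*Construction A: $p=4$ and $d=2$.* Let the $F_i$ be the squared distances to the vertices of a square. Adding linear terms amounts to moving the vertices slightly. Where the diagonals of the resulting quadrilateral cross, the $v_i$ form two oppositely directed pairs. Deleting one vector leaves one pair intact, and a normal to that pair, with the appropriate sign, verifies (13).

*Construction B: $d=\rho+e$ and $q=\rho+r$ objectives, where (9) holds.* Let

$$N=\{(\pi(1),\dots,\pi(q)):\ \pi\text{ a polynomial of degree less than }r\}.$$

Choose $c_1,\dots,c_q\in\mathbb R^\rho$ whose space of linear relations is $N$. No non-zero element of $N$ vanishes in its first $r$ coordinates, so $c_{r+1},\dots,c_q$ form a basis. Apply Lemma 5 with every $S_j=\{r+1,\dots,q\}$.

For small $\theta$, the vectors $v_i$ span a $\rho$-dimensional subspace close to $\mathbb R^\rho\times\{0\}$. Their relations form an $r$-dimensional space close to $N$. In particular, there is a relation $\mu$ close to $(1,\dots,1)$.

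If $r=3$, then for each $k\le q$ there is also a relation $\mu'$ close to $((i-k)^2)_{i\le q}$. The relation $\mu'-(\mu'_k/\mu_k)\mu$ vanishes at $k$ and is positive elsewhere. Since the $v_i$ do not span $\mathbb R^d$, condition (13) holds for these $q$ objectives.

*Construction C: $p=2\rho+2$ and $d=\rho+e$, where $\rho<e<\kappa\rho$.* Split $\{3,\dots,p\}$ into sets $S_1,S_2$ of size $\rho$. On each of them let the $c_i$ be the standard basis of $\mathbb R^\rho$, and let $c_1=c_2=-(1,\dots,1)$. Apply Lemma 5 with $r=2$. Each of the disjoint sets $\{1\}\cup S_1$ and $\{2\}\cup S_2$ then carries a positive relation. The $v_i$ span a space of dimension at most $2\rho<d$, so (13) holds.

We now prove (b), in three cases.

1. If $n-m\le p-2$ and $p=4$, use Construction A.

2. If $n-m\le p-2$ and $p\ge5$, put $d=\max\{n-m,3\}$. Use Construction B with $r=3$, $e=1$ and $\rho=d-1\ge2$. It has $q=d+2\le p$ objectives. For $q<i\le p$ put $F_i=z+\theta^2|x|^2$. There is a vector $\xi$ close to $(0,-1)$ and orthogonal to $v_1,\dots,v_q$. It has $v_i\cdot\xi<0$ for $i>q$, so (13) holds.

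3. If $n-m\ge p-1$, put $d=n-m$. When $d<\frac12(p-3)(\kappa+2)$, or when equality holds and $\alpha=1$, use Construction B with $r=3$, $\rho=p-3$ and $e=d-\rho$. Otherwise $p$ is even and $p-2<d<\frac12(p-2)(\kappa+1)$, and Construction C applies with $\rho=(p-2)/2$.

For (a), it suffices that $0\in\operatorname{conv}\{v_1,\dots,v_p\}$ and that these vectors have rank at most $p-2$. If $n-m\le p-2$, take $d=\max\{n-m,1\}$ and $F_i=|x|^2$, and let $x^0$ be the point where $v_1=0$. Otherwise take $d=n-m$ and use Construction B with $r=2$, $\rho=p-2$ and $e=d-\rho$.

When $\alpha=1$, Construction C does not occur, and every use of Construction B has $(r-1)e\le\rho$. The functions $F_i$ are then quadratic. ■

**COROLLARY 2.** *Let $n\ge3$ and $p\ge4$, and let CQ be MFCQ, ACQ or GCQ. Almost every perturbation of every program of class $C^{1,1}$ is CQ-regular if and only if*

$$n-m>\max\{2,\ \tfrac32(p-3)\}.$$

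*The same holds for $C^\infty$ programs. For data that are only differentiable, no value of $n-m$ is sufficient.*

**PROOF:** The right side is $d_1(p)$, and $d_\alpha(p)\to\infty$ as $\alpha\to0$. Apply Theorems 2(b) and 3(b). ■

**Remark 1.** Theorem 3 concerns the hypothesis of Egudo's theorems and does not contradict their conclusion. In the examples for (b), dual multipliers exist at the exceptional efficient solution. However, each of the $p$ problems $(FP_k)$ has that solution as its only feasible point, and becomes infeasible as soon as its bounds on the ratios are all lowered.

**Remark 2.** We have not decided the cases of equality in Theorems 2 and 3 when $\alpha<1$. For given $n,p,m$ in the ranges of Theorem 3, each threshold leaves at most one Hölder exponent undecided.
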